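# Communication-Efficient Gradient Coding with Few Local Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, a parameter server needs the sum of partial gradients computed by workers, some of which straggle. If each data subset is stored at $\gamma$ workers, messages can be shortened by a factor $m$ while tolerating $s$ stragglers precisely when $\gamma\ge s+m$. The known code that achieves this for an arbitrary assignment has each worker form $m$ different weighted sums of its partial gradients. The diagonal construction of Munim and Ramamoorthy uses only one such sum, but it is generally inexact. We ask how many sums are needed.

We show that $\ell$ sums per worker give exact recovery on every assignment when $\gamma\ge s+m+\lceil m/\ell\rceil-1$. This condition is also necessary for almost every regular assignment whose load exceeds a polynomial in $\gamma$. Between the two thresholds the error can be made arbitrarily small, but at a price in precision. Let $t=\gamma-s-m+1$, and let $h$ be the least integer with $t\binom{\ell+h}{\ell}\ge m+t$. On the same assignments, relative noise $\sigma$ in the messages forces a squared error $\Omega(\sigma^{2/h})$. Our codes attain this exponent for all parameters when there are $\gamma+1$ workers. On every other assignment they attain it with $h$ replaced by at most $4h$, and with no loss in several regimes.

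## I. Introduction

Large learning problems are trained on clusters. The dataset is split into subsets, the workers compute gradients on the subsets they hold, and a parameter server (PS) adds the results. Slow or failed workers, called stragglers, delay every iteration. So does the transmission of long gradient vectors.

Gradient coding [2] stores each data subset at $\gamma$ workers so that the PS can ignore $s$ stragglers. Its approximate variant [3] accepts an error in the gradient in exchange for less replication. Its communication-efficient variant [4] spends replication on shortening the messages by a factor $m$.

Munim and Ramamoorthy [1] combined these two variants. Their first construction stacks the matrices $AD_1,\dots,AD_m$, where $A$ is the assignment matrix and the $D_u$ are diagonal. In such a code, a worker forms a *single* weighted sum of its partial gradients and then compresses it. That sum is the gradient of one weighted loss, so one call to a differentiation routine produces it. By contrast, the exact code for arbitrary assignments [5] uses $m$ different weightings at each worker.

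With the incidence matrix of a block design, the construction of [1] is inexact even when no worker straggles. Exact recovery without stragglers is obtained there on special assignments that have $m$ times as many workers as data subsets. This raises a question. Is the inexactness caused by the use of a single weighted sum, and more generally, what can be done with $\ell$ of them?

We call $\ell$ the *order* of the code. In this work we find the replication that exact recovery requires at each order. Below that replication, we show that the accuracy attainable from noisy messages is governed by

$$t:=\gamma-s-m+1,\qquad h_*:=\min\Big\{h\ge1:\ t\binom{\ell+h}{\ell}\ge m+t\Big\}.\tag{1}$$

Informally, at most a fraction $1/h_*$ of the transmitted digits survives decoding. Table I lists the results.

**Table I.** Results for codes of order at most $\ell$.

| Result | Assignments | Exact recovery | Squared error under noise $\sigma$ |
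|---|---|---|---|
| Interpolation weights (Theorem 1) | All | If $\ell t\ge m$ | $O(\sigma^{2/\bar h})$ with $\bar h\le4h_*$ |
| Monomials (Theorem 2) | All with $\gamma+1$ workers | If $\ell t\ge m$ | $O(\sigma^{2/h_*})$ |
| Lower bound (Theorem 3) | Complete designs; almost all regular assignments of large enough load | Only if $\ell t\ge m$ | $\Omega(\sigma^{2/h_*})$ |

Section II reviews earlier work and Section III sets up the problem. Sections IV and V give the two constructions. Section VI proves the lower bound, and Section VII combines the bounds and translates them to condition numbers.

## II. Background, Related Work and Summary of Contributions

There are $n$ workers and $k$ data subsets. Subset $i$ has partial gradient $g_i\in\mathbb R^d$, and the PS wants $\sum_i g_i$. We write $[a]=\{1,\dots,a\}$ and use MATLAB notation for submatrices.

An *assignment* is a sequence $\mathcal H_1,\dots,\mathcal H_k$ of $\gamma$-subsets of $[n]$, where $\mathcal H_i$ is the set of workers that hold subset $i$. It is *regular* with load $\delta=k\gamma/n$ if every worker lies in $\delta$ of these sets. The *complete design* is the assignment in which every $\gamma$-subset occurs once. It is a balanced incomplete block design (BIBD).

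### A. Discussion of Related Work

Ye and Abbe [4] established the threshold $\gamma\ge s+m$ for exact linear codes. Jahani-Nezhad and Maddah-Ali [5] attained it on every assignment with a code of order at most $m$. Kadhe, Koyluoglu and Ramchandran [6] attained it with order one on fractional repetition assignments. Approximate codes from block designs appear in [7] for $m=1$ and in [1] for general $m$. Lossy compression of coded messages is studied in [8], [9]. To our knowledge, the order has not previously been treated as a resource.

The closest mathematics comes from coded matrix multiplication. For $\ell=1$, $s=0$ and the complete design, our noiseless problem is the optimization problem (32) of Jeong et al. [12], with data subsets in the role of sets of responding nodes. In that setting the exact threshold $2m-1$ is due to [10], [11], and [12] showed that it drops to $m$ if an arbitrarily small error is allowed. Our order-one codes adapt these MatDot constructions to gradient coding with stragglers.

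The cost in precision of particular low-threshold codes is examined in [13], [14]. The underlying device, scaling by powers of a small parameter, goes back to approximate bilinear algorithms [15]; see also [16]. Bounds of the same shape as ours, Fibonacci numbers against binomial coefficients, are familiar from the postage stamp problem [17]. Our passage to sparse assignments uses standard tools from learning theory [18]–[20].

### B. Main contributions

We prove that $\gamma\ge s+m+\lceil m/\ell\rceil-1$ is the threshold for exact codes of order $\ell$ on almost every regular assignment of load at least $C_0\ell\gamma^3\ln\gamma$, where $C_0$ is an absolute constant. The load need not grow with $n$. On these assignments, the $m$ weightings of [5] are all necessary at $\gamma=s+m$, and one extra replica reduces their number to $\lceil m/2\rceil$. The diagonal construction of [1], with suitable weights, is exact on every assignment once $\gamma\ge s+2m-1$.

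Below the threshold we prove the binomial law (1) as a lower bound, and we give codes that match it as described in Table I. The binomial coefficient counts monomials in $\ell$ commuting diagonal matrices that can be extracted from any code of order $\ell$. For general assignments and parameters, a factor of at most four remains between our two exponents.

## III. Problem Formulation

We use the model of [1]. Each $g_i$ is cut into $m$ blocks $g_i[1],\dots,g_i[m]$. An encoding matrix is $B\in\mathbb R^{mk\times n}$ with $B^T=[A_1^T\,|\cdots|\,A_m^T]$, where $A_u(i,j)=0$ unless $j\in\mathcal H_i$. Worker $j$ sends $\sum_{u,i}A_u(i,j)\,g_i[u]$.

Let $\mathcal S$ be the set of $s$ stragglers and $\mathcal F=[n]\setminus\mathcal S$. A *decoder for $\mathcal F$* is a matrix $R\in\mathbb R^{n\times m}$ whose rows in $\mathcal S$ vanish. It recovers the gradient when $BR=F$, where $F=I_m\otimes\mathbf 1_k$. Let $B^{(i)}\in\mathbb R^{m\times n}$ have rows $A_1(i,:),\dots,A_m(i,:)$. Then

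$$\|BR-F\|_F^2=\sum_{i=1}^k\|B^{(i)}R-I_m\|_F^2 .$$

If $\gamma<s+m$, some straggler set leaves a data subset with fewer than $m$ workers, and the error is at least $1$ (see the proof of [1, Theorem 2]). We therefore assume throughout that $n>\gamma\ge s+m$, $m\ge2$ and $1\le\ell\le m$. In particular $t\ge1$.

**Definition 1** [*Order*]. An encoding matrix has order at most $\ell$ if, for each worker $j$, the vectors $B^{(1)}(:,j),\dots,B^{(k)}(:,j)$ span a space of dimension at most $\ell$.

Equivalently, each worker can form $\ell$ weighted sums of its partial gradients and then send a linear combination of their blocks. Order one means $A_u=AD_u$ for a real matrix $A$ supported on the assignment and diagonal matrices $D_u$. The order counts weighted gradients, not arithmetic operations.

**Definition 2** [*Error under noise*]. For $\sigma\ge0$, let

$$\mathrm{Err}^\sigma_{\mathcal F}(B):=\min_R\ \|BR-F\|_F^2+\sigma^2\sum_{j=1}^n\|B(:,j)\|^2\,\|R(j,:)\|^2,\tag{2}$$

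where $R$ ranges over decoders for $\mathcal F$. Let

$$\mathcal E_\ell(\sigma):=\inf_B\ \max_{|\mathcal F|=n-s}\mathrm{Err}^\sigma_{\mathcal F}(B),$$

where $B$ ranges over encoding matrices of order at most $\ell$ for the given assignment. We call $B$ *exact* if $\mathrm{Err}^0_{\mathcal F}(B)=0$ for every $\mathcal F$ of size $n-s$.

**Remark 1.** For $\sigma=0$, (2) is the approximation error of [1]. To interpret the second term, let the gradient entries be uncorrelated with mean zero and variance one. Perturb each transmitted number by uncorrelated noise whose variance is $\sigma^2$ times that of the number, as in the usual model of rounding. Then $\frac dm\mathrm{Err}^\sigma_{\mathcal F}(B)$ is the mean squared error of the best decoder.

Both of our constructions produce matrices of the following kind.

**Definition 3** [*Triangular code*]. An encoding matrix is *$h$-triangular* if there is a function $\lambda:[m]\to\{0,\dots,h-1\}$ with the following property. Every $\mathcal F$ of size $n-s$ has a decoder $R$ such that, for all $i$, the $(u,v)$ entry of $B^{(i)}R-I_m$ vanishes unless $\lambda(v)<\lambda(u)$.

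**Lemma 1.** Let $B$ be $h$-triangular and of order at most $\ell$. If $h=1$, then $B$ is exact. In general, for $0<\epsilon\le1$, let $B_\epsilon$ be obtained by replacing each $A_u$ with $\epsilon^{\lambda(u)}A_u$. Then $B_\epsilon$ has order at most $\ell$, and

$$\mathrm{Err}^\sigma_{\mathcal F}(B_\epsilon)\le C\big(\epsilon^2+\sigma^2\epsilon^{-2(h-1)}\big)$$

for all $\mathcal F$, with $C$ independent of $\epsilon$ and $\sigma$. Hence $\mathcal E_\ell(\sigma)\le 2C\sigma^{2/h}$ for $0\le\sigma\le1$.

*Proof.* The claim for $h=1$ is immediate, and scaling the $A_u$ preserves the order. Multiply column $v$ of the decoder in Definition 3 by $\epsilon^{-\lambda(v)}$. Together, the two scalings multiply the $(u,v)$ entry of $B^{(i)}R-I_m$ by $\epsilon^{\lambda(u)-\lambda(v)}$. This factor is at most $\epsilon$ whenever the entry is nonzero.

The columns of $B$ do not grow, and the rows of $R$ grow by a factor of at most $\epsilon^{-(h-1)}$. This proves the displayed bound. Finally take $\epsilon=\sigma^{1/h}$, or let $\epsilon\to0$ if $\sigma=0$. ∎

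## IV. Construction Based on Interpolation Weights

### A. Scheduling the blocks

Each block $u$ will receive one of $\ell$ weightings and one of $h$ scales. We choose them using a word in the letters $\mathsf a$ and $\mathsf b$.

Start from the pair $(a,b)=(0,1)$ and read the word from left to right. The letter $\mathsf a$ replaces $a$ by $a+b$, and the letter $\mathsf b$ replaces $b$ by $a+b$. Let $G(\ell,h)$ be the largest final value of $b$ over all words with $\ell$ letters $\mathsf a$ and $h$ letters $\mathsf b$. For example, $G(1,h)=h+1$ and $G(\ell,1)=\ell+1$, and alternating words give Fibonacci numbers. Put

$$\bar h:=\min\{h\ge1:\ t\,G(\ell,h)\ge m+t\}.$$

**Lemma 2.** We have

$$G(\ell,h)\ge\sum_{i\ge0}\binom\ell i\binom hi\Big/\binom{2i}i .\tag{3}$$

Consequently, $G(\ell,4h)\ge\binom{\ell+h}\ell$ and $\bar h\le4h_*$.

*Proof.* By induction on the length of the word, $a$ counts its subsequences of the form $(\mathsf{ab})^i\mathsf a$ and $b$ counts those of the form $(\mathsf{ab})^i$, over all $i\ge0$.

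Arrange $\ell+h$ labeled letters in a uniformly random order. Any given $i$ letters $\mathsf a$ and $i$ letters $\mathsf b$ spell $(\mathsf{ab})^i$ with probability $1/\binom{2i}i$. So the right side of (3) is the expected final value of $b$, which proves (3).

Since $\binom{4h}i\ge4^i\binom hi\ge\binom{2i}i\binom hi$, we obtain $G(\ell,4h)\ge\sum_i\binom\ell i\binom hi=\binom{\ell+h}\ell$. ∎

**Lemma 3.** If $t\,G(\ell,h)\ge m+t$, there are functions $\alpha:[m]\to\mathbb Z$ and $\lambda:[m]\to\{0,\dots,h-1\}$ such that

1. $\alpha$ takes at most $\ell$ values, and $0\le\alpha(u)<u$;
2. if $u,v\in[m]$ and $v\le u-\alpha(u)-t$, then $\lambda(v)<\lambda(u)$.

*Proof.* Take a word that attains $G(\ell,h)$. Delete its leading $\mathsf b$'s and trailing $\mathsf a$'s, which do not affect the final value of $b$. Let $N$ letters remain. Let $(a_p,b_p)$ be the pair after $p$ letters, and let $c_p=a_p+b_p$. Then

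$$1=c_0<c_1<\dots<c_{N-1}=b_N=G(\ell,h).$$

Each $u\in[m]$ therefore has a unique *stage* $p\in[N-1]$ with $t(c_{p-1}-1)<u\le t(c_p-1)$. Set $\alpha(u)=t(a_p-1)$, and let $\lambda(u)$ be the number of $\mathsf b$'s among the first $p$ letters. The last letter is $\mathsf b$, so $\lambda(u)\le h-1$.

For $p\ge1$, the number $a_p$ takes one value for each letter $\mathsf a$, and $1\le a_p\le c_{p-1}$. This gives property 1.

For property 2, note that $1\le v\le u-\alpha(u)-t\le t(b_p-1)$. Hence $b_p>1$, and the first $p$ letters include a $\mathsf b$. Let the last such $\mathsf b$ be in position $p'$. Then $b_p=c_{p'-1}$, so $v$ has stage at most $p'-1$. Thus $\lambda(v)<\lambda(u)$. ∎

### B. The code

Give worker $j$ a number $x_j>0$, with distinct numbers inside each $\mathcal H_i$. For instance, take $x_j=j$. For $j\in\mathcal H_i$, let $L_{ij}$ be the polynomial of degree $\gamma-1$ that equals $1$ at $x_j$ and $0$ at the numbers of the other workers in $\mathcal H_i$.

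Write $[x^p]f$ for the coefficient of $x^p$ in $f$. For each value $\alpha$ from Lemma 3, define

$$A^{[\alpha]}(i,j):=[x^{s+m-1-\alpha}]\,L_{ij}\quad\text{for }j\in\mathcal H_i,$$

and set the other entries to zero. By Lagrange interpolation,

$$\sum_jA^{[\alpha]}(i,j)f(x_j)=[x^{s+m-1-\alpha}]f\qquad\text{whenever }\deg f\le\gamma-1.\tag{4}$$

The right side does not depend on $i$. The encoding matrix is given by

$$A_u:=A^{[\alpha(u)]}\,\mathrm{diag}\big(x_1^{u-1-\alpha(u)},\dots,x_n^{u-1-\alpha(u)}\big).\tag{5}$$

**Example 1.** Let $m=2$, $s=0$, $\gamma=3$ and $x_j=j$, so that $t=2$. The word $\mathsf{ab}$ gives $\alpha\equiv\lambda\equiv0$. Worker $j$ forms $\tilde g_j=\sum_iA^{[0]}(i,j)g_i$ and sends $y_j=\tilde g_j[1]+j\,\tilde g_j[2]$. A subset held by workers $1,2,3$ receives the weights $-\frac52,4,-\frac32$. On any assignment, the two blocks of the gradient are $\sum_jj\,y_j$ and $\sum_jy_j$.

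**Theorem 1.** If $t\,G(\ell,h)\ge m+t$, then on every assignment the code (5) is $h$-triangular and has order at most $\ell$. In particular, $\mathcal E_\ell(\sigma)=O(\sigma^{2/\bar h})$, and an exact code of order at most $\ell$ exists whenever $\ell t\ge m$.

*Proof.* The function $i\mapsto A_u(i,j)$ is a multiple of $i\mapsto A^{[\alpha(u)]}(i,j)$. Since $\alpha$ takes at most $\ell$ values, the order is at most $\ell$.

Given $\mathcal S$, let $\omega(x)=\prod_{j\in\mathcal S}(x-x_j)$. For $v\in[m]$, let $f_v$ be $x^{s+m-v}$ minus its remainder on division by $\omega$. Then $R(j,v):=f_v(x_j)$ is a decoder for $\mathcal F$, and

$$(B^{(i)}R)(u,v)=\sum_jA^{[\alpha(u)]}(i,j)\,x_j^{u-1-\alpha(u)}f_v(x_j).$$

Suppose that $\lambda(v)\ge\lambda(u)$. By Lemma 3, $u-\alpha(u)-v\le t-1$. The polynomial $x^{u-1-\alpha(u)}f_v$ therefore has degree at most $s+m+t-2=\gamma-1$. By (4), the entry equals $[x^{s+m-u}]f_v$.

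The only term of $f_v$ of degree at least $s$ is $x^{s+m-v}$. So the entry is $1$ if $u=v$ and $0$ otherwise, and the code is $h$-triangular. The remaining claims follow from Lemma 1 and $G(\ell,1)=\ell+1$. ∎

**Remark 2.** All roots of $L_{ij}$ are positive, so none of its coefficients vanishes. For $\ell=1$, the code (5) thus has exactly the form used in [1], with a real assignment matrix and invertible diagonal matrices. Consider the $(31,31,6,6,1)$ BIBD with $m=2$, which is evaluated there. With $0/1$ weights the error is positive already for $s=0$. With the weights above it is zero for $s=3$, and it can be made arbitrarily small for $s=4$.

**Remark 3.** One weight matrix can serve all pairs $(m,s)$ with $s+2m-1\le\gamma$. Take $A(i,j)=\int_{-1}^0L_{ij}$, $D_u=\mathrm{diag}(x_j^{u-1})$ and $R(j,v)=\omega(x_j)x_j^{v-1}$. Then every $B^{(i)}R$ equals the matrix with entries $\int_{-1}^0x^{u+v-2}\omega(x)\,dx$. This matrix is definite because $\omega$ has no zero in $[-1,0]$. Multiplying $R$ by its inverse gives an exact decoder.

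## V. Construction Based on Monomials

When each data subset is missing from only one worker, $G(\ell,h)$ can be replaced by the binomial coefficient.

**Theorem 2.** Let $n=\gamma+1$. If $t\binom{\ell+h}\ell\ge m+t$, then every assignment has an $h$-triangular code of order at most $\ell$. In particular, $\mathcal E_\ell(\sigma)=O(\sigma^{2/h_*})$.

*Proof.* For $q\in[\ell]$, put $z_q(x)=x^{t(h+1)^{q-1}}$. Consider the monomials

$$x^az_1^{\mu_1}\cdots z_\ell^{\mu_\ell},\qquad 0\le a<t,\quad\mu\in\mathbb Z_{\ge0}^\ell,\quad|\mu|:=\sum_q\mu_q\le h.$$

They are $t\binom{\ell+h}\ell$ distinct powers of $x$. List them in nondecreasing order of $|\mu|$ and keep the first $m+t$. The first $t$ have $\mu=0$. Call the others $y_1,\dots,y_m$.

If $y_u$ has exponent vector $\mu$, set $\lambda(u)=|\mu|-1$ and choose $q(u)$ with $\mu_{q(u)}>0$. Then $y'_u:=y_u/z_{q(u)}$ is also a kept monomial. Let $j_i$ be the worker that lacks subset $i$, and define

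$$A_u(i,j):=\big(z_{q(u)}(j)-z_{q(u)}(j_i)\big)\,y'_u(j)=y_u(j)-z_{q(u)}(j_i)\,y'_u(j).$$

This vanishes at $j=j_i$, as required. For fixed $j$, it is a multiple of one of the $\ell$ functions $i\mapsto z_q(j)-z_q(j_i)$. So the order is at most $\ell$.

Every $\mathcal F$ has size $n-s=m+t$. By Descartes' rule of signs, a nonzero combination of $m+t$ monomials has at most $m+t-1$ positive roots. The square matrix of values of the kept monomials on $\mathcal F$ is therefore invertible. So there is a decoder $R$ for $\mathcal F$ with $\sum_jy(j)R(j,v)=\mathbf 1\{y=y_v\}$ for every kept monomial $y$. It satisfies

$$(B^{(i)}R)(u,v)=\mathbf 1\{u=v\}-z_{q(u)}(j_i)\,\mathbf 1\{y'_u=y_v\}.$$

If $y'_u=y_v$, then $\lambda(v)=\lambda(u)-1$. Hence the code is $h$-triangular, and Lemma 1 applies. ∎

## VI. Lower Bound

The obstruction we use lives on $\gamma+1$ workers and involves data subsets that each miss one of them. A sparse assignment need not contain such a configuration. We therefore ask how well the workers' choices would serve an *additional* data subset, placed on an arbitrary set of $\gamma$ workers.

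Let $T=[I_m\,|\,0_{m\times s}]$. Fix $\ell$-dimensional subspaces $\mathcal V_1,\dots,\mathcal V_n\subseteq\mathbb R^m$, a matrix $W\in\mathbb R^{n\times(m+s)}$, and $\sigma>0$. The *cost* of a $\gamma$-set $\mathcal H\subset[n]$ is

$$\phi(\mathcal H):=\min_M\ \|MW-T\|_F^2+\sigma^2\sum_j\|M(:,j)\|^2\,\|W(j,:)\|^2.\tag{6}$$

Here $M\in\mathbb R^{m\times n}$ has $M(:,j)\in\mathcal V_j$ for $j\in\mathcal H$, and its other columns are zero. A *test family* is a family $\{\mathcal H:\phi(\mathcal H)>\theta\}$, for some choice of these data and of $\theta\in\mathbb R$.

**Definition 4** [*Typical assignment*]. Given $(m,s,\ell)$, an assignment is *typical* if the following holds. Every test family that contains at least a fraction $1/(4\gamma)$ of all $\gamma$-sets contains $\mathcal H_i$ for at least $k/(8\gamma)$ indices $i$.

Complete designs are clearly typical. The next statement is proved in Appendix B.

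**Proposition 1.** There is an absolute constant $C_0$ such that, if $\delta\ge C_0\ell\gamma^3\ln\gamma$, then all but a fraction $4e^{-k/(128\gamma)}$ of the regular assignments with parameters $(n,k,\delta,\gamma)$ are typical.

**Theorem 3.** There is a constant $c>0$, depending only on $\gamma$, such that every typical assignment satisfies

$$\mathcal E_\ell(\sigma)\ge c\,\frac kn\,\sigma^{2/h_*}\qquad\text{for }0<\sigma\le1.$$

We use the following fact twice. Its proof is in Appendix A.

**Lemma 4.** For $p\ge1$ and $0<\xi<1$ there is a constant $K(p,\xi)$ with the following property. Given a finite list of $N\times p$ matrices with orthonormal columns, there is $\Psi\in\mathbb R^{N\times p}$ with $\|\Psi\|_F^2\le K(p,\xi)N$ such that $\|(O^T\Psi)^{-1}\|_2\le1$ for all but at most a fraction $\xi$ of the matrices $O$ in the list.

### A. The local obstruction

**Lemma 5.** Let $\nu=m+t$ and $0<\sigma\le1$. Suppose that $M_1,\dots,M_\nu\in\mathbb R^{m\times\nu}$ and $R\in\mathbb R^{\nu\times m}$ satisfy the following for all $i,j\in[\nu]$:

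1. $M_j(:,j)=0$;
2. $M_1(:,j),\dots,M_\nu(:,j)$ span a space of dimension at most $\ell$;
3. $\|M_iR-I_m\|_2\le\eta$ and $\sigma\|M_i(:,j)\|\,\|R(j,:)\|\le\eta$.

Then $\eta\ge c_1\sigma^{1/h_*}$, where $c_1>0$ depends only on $\nu$ and $\ell$.

*Proof.* Put $V=M_1$. We first write $V$ in terms of $\ell$ matrices that nearly annihilate $R$.

Let $N_j\in\mathbb R^{m\times\nu}$ have $i$-th column $M_i(:,j)-V(:,j)$. It has rank at most $\ell$, and $N_je_j=-V(:,j)$. Choose $O_j\in\mathbb R^{\nu\times\ell}$ with orthonormal columns such that $N_j=N_jO_jO_j^T$. Lemma 4 with $\xi=1/(\nu+1)$ gives $\Psi\in\mathbb R^{\nu\times\ell}$ with $\|(O_j^T\Psi)^{-1}\|_2\le1$ for every $j$. The vector

$$z_j:=-(O_j^T\Psi)^{-1}O_j^Te_j\in\mathbb R^\ell$$

then satisfies $\|z_j\|\le1$ and $N_j\Psi z_j=V(:,j)$. For $q\in[\ell]$, define

$$U_q:=\sum_i\Psi(i,q)(M_i-V),\qquad C_q:=\mathrm{diag}\big(z_1(q),\dots,z_\nu(q)\big).$$

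We have $U_q(:,j)=N_j\Psi(:,q)$ and $\|(M_i-V)R\|_2\le2\eta$. Therefore

$$V=\sum_{q=1}^\ell U_qC_q,\qquad\sum_{q=1}^\ell\|U_qR\|_2\le K_1\eta,\tag{7}$$

for a constant $K_1\ge\nu$ that depends only on $\nu$ and $\ell$.

We prove the lemma with $c_1=1/(2K_1)$, so we may assume that $\eta\le\frac12$. Then $\|x\|\le2\|VRx\|$ for all $x\in\mathbb R^m$. In particular, the column space of $R$ has codimension $t$ in $\mathbb R^\nu$.

For $\mu\in\mathbb Z_{\ge0}^\ell$, write $C^\mu=C_1^{\mu_1}\cdots C_\ell^{\mu_\ell}$. We seek $y\in\mathbb R^\nu$ such that $C^\mu y$ lies in the column space of $R$ whenever $|\mu|\le h_*-1$. This imposes $t\binom{\ell+h_*-1}\ell$ homogeneous linear equations. By (1), that number is less than $\nu$, so a nonzero solution exists. Write $C^\mu y=Rx_\mu$, and note that $x_0\ne0$.

Suppose that $|\mu|<h_*-1$. The $C_q$ commute, so (7) gives $VRx_\mu=\sum_qU_qRx_{\mu+e_q}$. Hence

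$$\|x_\mu\|\le2K_1\eta\,\max_q\|x_{\mu+e_q}\|.\tag{8}$$

Now suppose that $|\mu|=h_*-1$. Then

$$VRx_\mu=VC^\mu Rx_0=\sum_jC^\mu(j,j)\,V(:,j)R(j,:)x_0 .$$

Since $|C^\mu(j,j)|\le1$, hypothesis 3 gives

$$\|x_\mu\|\le2\nu\eta\,\sigma^{-1}\|x_0\|.\tag{9}$$

Starting from $\mu=0$, apply (8) a total of $h_*-1$ times and then apply (9). This yields $1\le(2K_1\eta)^{h_*}/\sigma$, as claimed. ∎

### B. One matrix that generates many decoders

Different straggler sets may use unrelated decoders. The next lemma replaces them by a single matrix with $m+s$ columns. This keeps the number of parameters in a test family linear in $n$.

**Lemma 6.** Let $\sigma,\eta>0$, and suppose that $\mathrm{Err}^\sigma_{\mathcal F}(B)\le\eta^2$ for every $\mathcal F$ of size $n-s$. Then there is $W\in\mathbb R^{n\times(m+s)}$ such that

$$\|BW-FT\|_F^2+\sigma^2\sum_j\|B(:,j)\|^2\|W(j,:)\|^2\le K_2n\eta^2,\tag{10}$$

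where $K_2$ depends only on $s$. Moreover, at least half of the $s$-sets $\mathcal S$ are *good*, meaning that some $E_{\mathcal S}\in\mathbb R^{(m+s)\times m}$ satisfies

$$TE_{\mathcal S}=I_m,\qquad W(\mathcal S,:)E_{\mathcal S}=0,\qquad\|E_{\mathcal S}\|_2\le3.$$

*Proof.* Let $R_{\mathcal S}$ be a minimizer in (2), chosen with $R_{\mathcal S}(j,:)=0$ whenever $B(:,j)=0$. Fix one of these minimizers and call it $R_0$. If $s=0$, take $W=R_0$ and $E_\emptyset=I_m$. Now let $s\ge1$.

Let $\Delta$ be diagonal, with $\Delta(j,j)=\|B(:,j)\|$ if this is nonzero and $\Delta(j,j)=1$ otherwise. Then

$$\|BR_{\mathcal S}-F\|_F^2+\sigma^2\|\Delta R_{\mathcal S}\|_F^2\le\eta^2 .$$

The matrix $Q=B^TB+\sigma^2\Delta^2$ is positive definite. By the triangle inequality, $Y_{\mathcal S}:=Q^{1/2}(R_{\mathcal S}-R_0)$ has $\|Y_{\mathcal S}\|_F\le2\eta$.

Let the columns of $O_{\mathcal S}\in\mathbb R^{n\times s}$ be an orthonormal basis of the row space of $Q^{-1/2}(\mathcal S,:)$. Apply Lemma 4 to these matrices with $\xi=\frac12$, and set

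$$X=\eta\,Q^{-1/2}\Psi,\qquad W=[R_0\,|\,X].$$

The left side of (10) is at most $\eta^2+\|Q^{1/2}X\|_F^2=\eta^2(1+\|\Psi\|_F^2)$. This proves (10).

For at least half of the sets $\mathcal S$ we have $\|(O_{\mathcal S}^T\Psi)^{-1}\|_2\le1$. For such a set, put $\Lambda=\eta^{-1}(O_{\mathcal S}^T\Psi)^{-1}O_{\mathcal S}^TY_{\mathcal S}$. Then $\|\Lambda\|_2\le2$ and $O_{\mathcal S}^T(\eta\Psi\Lambda-Y_{\mathcal S})=0$.

The last identity says that $X\Lambda$ and $R_{\mathcal S}-R_0$ agree on the rows in $\mathcal S$. Since $R_{\mathcal S}$ vanishes on these rows, so does $R_0+X\Lambda$. Take $E_{\mathcal S}=[I_m\,|\,\Lambda^T]^T$. ∎

### C. Proof of Theorem 3

Let $B$ have order at most $\ell$, and let $\eta>0$ satisfy $\max_{\mathcal F}\mathrm{Err}^\sigma_{\mathcal F}(B)\le\eta^2$. Choose an $\ell$-dimensional space $\mathcal V_j$ containing all the $B^{(i)}(:,j)$, and take $W$ from Lemma 6. Using $M=B^{(i)}$ in (6) and summing over $i$ gives

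$$\sum_{i=1}^k\phi(\mathcal H_i)\le K_2n\eta^2.\tag{11}$$

Put $\theta=(c_1\sigma^{1/h_*}/4)^2$. Let $\mathcal J$ be a set of $\gamma+1$ workers that contains a good set $\mathcal S$. The set $\mathcal I=\mathcal J\setminus\mathcal S$ has $m+t$ elements. We claim that $\phi(\mathcal J\setminus\{i\})>\theta$ for some $i\in\mathcal I$.

Suppose not. For $i\in\mathcal I$, let $\widetilde M_i$ attain the minimum in (6) for $\mathcal J\setminus\{i\}$. Set

$$M_i=\widetilde M_i(:,\mathcal I),\qquad R=W(\mathcal I,:)E_{\mathcal S}.$$

Since $W(\mathcal S,:)E_{\mathcal S}=0$, we have $M_iR-I_m=(\widetilde M_iW-T)E_{\mathcal S}$. Also $\|R(j,:)\|\le3\|W(j,:)\|$ for $j\in\mathcal I$. So these matrices satisfy the hypotheses of Lemma 5 with $3\sqrt\theta$ in place of $\eta$. But $3\sqrt\theta<c_1\sigma^{1/h_*}$, a contradiction. This proves the claim.

A uniformly random $s$-subset of a uniformly random $(\gamma+1)$-set is uniform among $s$-sets. Hence at least half of all $(\gamma+1)$-sets contain a good set. Likewise, a random $\gamma$-subset of a random $(\gamma+1)$-set is uniform. By the claim, at least a fraction $1/(2\gamma+2)\ge1/(4\gamma)$ of all $\gamma$-sets have cost above $\theta$.

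The assignment is typical, so at least $k/(8\gamma)$ of the $\mathcal H_i$ have cost above $\theta$. By (11),

$$\eta^2\ge\frac{c_1^2}{128\,\gamma K_2}\cdot\frac kn\,\sigma^{2/h_*}.$$

For each $\gamma$ there are finitely many triples $(m,s,\ell)$, so the constant can be taken to depend only on $\gamma$. ∎

**Remark 4.** Some hypothesis on the assignment is necessary. Suppose that the workers can be given $\gamma$ colors so that every $\mathcal H_i$ contains all colors, as in the fractional repetition assignments of [6]. Let $x_j\in[\gamma]$ be the color of worker $j$, and use (5) with $\ell=1$ and $h=m$. Then $B^{(i)}R$ is the same unipotent matrix for all $i$. Multiplying $R$ by its inverse shows that this order-one code is exact already at $\gamma=s+m$.

## VII. The Resulting Tradeoffs

**Corollary 1.** A typical assignment has an exact code of order at most $\ell$ if and only if

$$\gamma\ge s+m+\lceil m/\ell\rceil-1 .$$

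If this fails, then $\mathcal E_\ell(0)=0$, but the infimum is not attained.

*Proof.* The displayed condition is equivalent to $\ell t\ge m$, that is, to $h_*=1$. Theorem 1 gives sufficiency, and with Lemma 1 it gives $\mathcal E_\ell(0)=0$. Conversely, using the exact decoders of an exact code in (2) shows that $\mathcal E_\ell(\sigma)=O(\sigma^2)$. By Theorem 3, this forces $h_*=1$. ∎

**Corollary 2.** For a fixed typical assignment, as $\sigma\to0$,

$$\Omega(\sigma^{2/h_*})\le\mathcal E_\ell(\sigma)\le O(\sigma^{2/\bar h}),\qquad h_*\le\bar h\le4h_* .$$

Moreover, $\mathcal E_\ell(\sigma)=\Theta(\sigma^{2/h_*})$ in each of the following cases:

1. $n=\gamma+1$;
2. $\ell=\lceil(m/t)^\vartheta\rceil$, where $0<\vartheta<1$, $1/\vartheta$ is not an integer, and $m/t$ is large enough in terms of $\vartheta$ (here $h_*=\lceil1/\vartheta\rceil$);
3. $m/t\le\lfloor(\ell^2+6\ell+1)/4\rfloor$ (here $h_*\le2$);
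4. $\ell=1$ (here $h_*=\lceil m/t\rceil$).

*Proof.* The bounds on $\mathcal E_\ell$ are Theorems 1 and 3, and together they force $h_*\le\bar h$. Lemma 2 gives $\bar h\le4h_*$. Case 1 follows from Theorem 2.

In case 2, let $h=\lceil1/\vartheta\rceil$. Then $\binom{\ell+h-1}\ell\le(\ell+1)^{h-1}=o(m/t)$, so $h_*\ge h$. By (3), $G(\ell,h)\ge\binom\ell h/\binom{2h}h$, which grows faster than $m/t$. So $\bar h\le h$.

In case 3, the word $\mathsf a^p\mathsf b\,\mathsf a^{\ell-p}\mathsf b$ ends with $b=(p+1)(\ell-p+2)-1$. Taking $p=\lfloor(\ell+1)/2\rfloor$ gives $G(\ell,2)-1\ge\lfloor(\ell^2+6\ell+1)/4\rfloor$, so $\bar h\le2$. Also, $h_*=1$ implies $\bar h=1$.

In case 4, $G(1,h)=h+1=\binom{1+h}1$. ∎

For example, let $\gamma=s+m$ and let $m$ be large. On a typical assignment, exact recovery needs $m$ weighted sums per worker. With any number between $2\sqrt m$ and $m-1$, the optimal root mean square error is $\Theta(\sigma^{1/2})$. With $\lceil m^{0.4}\rceil$ sums it is $\Theta(\sigma^{1/3})$.

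### A. Discussion of the condition number

In [1], numerical stability is measured by the condition number of $B_{\mathcal F}^TB_{\mathcal F}$. That matrix may be singular here. We let $\kappa(B)$ be the maximum over $\mathcal F$ of the ratio of its largest to its smallest nonzero eigenvalue, taking the ratio to be $1$ if $B_{\mathcal F}=0$. The same exponents then govern the noiseless error.

**Corollary 3.** Fix a typical assignment with $h_*\ge2$. Every $B$ of order at most $\ell$ satisfies

$$\max_{\mathcal F}\mathrm{Err}^0_{\mathcal F}(B)=\Omega\big(\kappa(B)^{-1/(h_*-1)}\big).$$

Conversely, for all large $\kappa$ there is such a $B$ with $\kappa(B)\le\kappa$ and error $O(\kappa^{-1/(\bar h-1)})$. If $n=\gamma+1$, then $\bar h$ can be replaced by $h_*$.

*Proof.* For the pseudoinverse decoder, the sum in (2) is at most $\|F\|_F^2\,\kappa(B)=mk\,\kappa(B)$. Theorem 3 therefore gives a constant $0<c_2\le1$ such that

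$$\max_{\mathcal F}\mathrm{Err}^0_{\mathcal F}(B)\ge c_2\sigma^{2/h_*}-mk\,\kappa(B)\,\sigma^2\qquad(0<\sigma\le1).$$

Choosing $\sigma^{2-2/h_*}=c_2/(2mk\,\kappa(B))$ proves the lower bound.

For the converse, apply Lemma 1 to the code of Theorem 1 or Theorem 2. The matrix $B_\epsilon$ arises from a fixed matrix by scaling its rows by factors in $[\epsilon^{h-1},1]$. Hence $\kappa(B_\epsilon)=O(\epsilon^{-2(h-1)})$, while its error is $O(\epsilon^2)$. ∎

The constants in our upper bounds depend on the assignment and on the interpolation points, and they may grow quickly with $\gamma$. Our results concern the exponents only.

## VIII. Conclusions and Future Work

The diagonal construction of [1] and the exact code of [5] are the two ends of a family indexed by the number $\ell$ of weighted sums that a worker forms. On typical assignments, exact recovery costs precisely $\lceil m/\ell\rceil-1$ replicas beyond $s+m$. These replicas can be exchanged for precision, at a rate limited by the binomial coefficient in (1).

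Two questions remain open. First, outside the cases listed in Corollary 2, we have in general determined the exponent only within a factor of four. The smallest undecided instance is $\ell=2$, $t=1$, $m=5$ with $n>\gamma+1$, where $h_*=2$ and $\bar h=3$. Second, Proposition 1 requires many more data subsets than workers. We do not know the threshold for random regular assignments with $k=n$.

## References

[1] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[4] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

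[5] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[6] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Communication-efficient gradient coding for straggler mitigation in distributed learning," in *Proc. IEEE ISIT*, 2020.

[7] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Gradient coding based on block designs for mitigating adversarial stragglers," in *Proc. IEEE ISIT*, 2019.

[8] H. Song and W. Choi, "Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems," arXiv:2605.15890, 2026.

[9] H. Ou-azzou, I. Kissami, and E. H. Bergou, "Binary cyclic gradient coding: Exact recovery and robustness to compression," arXiv:2610.20087, 2026.

[10] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

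[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, "ε-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973, 2021.

[13] L. Tang, K. Konstantinidis, and A. Ramamoorthy, "Erasure coding for distributed matrix multiplication for matrices with bounded entries," arXiv:1811.02144, 2018.

[14] J. Wang, Z. Jia, and S. A. Jafar, "Price of precision in coded distributed matrix multiplication: A dimensional analysis," arXiv:2105.07567, 2021.

[15] D. Bini, "Relations between exact and approximate bilinear algorithms. Applications," *Calcolo*, vol. 17, 1980.

[16] "Precision complexity of algebraic computation: From border rank to quantization and dropout," arXiv:2612.21447, 2026.

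[17] R. Alter and J. A. Barnett, "A postage stamp problem," *Amer. Math. Monthly*, vol. 87, 1980.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[20] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, 1993.

## Appendix A: Proof of Lemma 4

Let $\Psi_0\in\mathbb R^{N\times p}$ have independent standard Gaussian entries. For each $O$ in the list, $O^T\Psi_0$ is a $p\times p$ standard Gaussian matrix and is almost surely invertible. Choose $\tau=\tau(p,\xi)>0$ so that its least singular value is below $\tau$ with probability at most $\xi/3$.

By Markov's inequality, the probability that this happens for more than a fraction $\xi$ of the list is at most $1/3$. The probability that $\|\Psi_0\|_F^2>3Np$ is also at most $1/3$. Take an outcome in which neither event occurs, and set $\Psi=\Psi_0/\tau$ and $K(p,\xi)=3p/\tau^2$. ∎

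## Appendix B: Proof of Proposition 1

We use two published results.

**Sign patterns** ([18], in the form given in [19]). If $M\ge N$, then $M$ real polynomials of degree at most $D$ in $N$ variables realize at most $(8eDM/N)^N$ sign vectors in $\{-1,0,1\}^M$.

**Relative deviations** [20]. Let $P$ be a probability measure on a finite set, and let $P_k$ be the empirical measure of $k$ independent samples. Consider a class of subsets that has at most $\Pi$ distinct traces on any $2k$ points. For $\zeta>0$, the probability that some member $\mathcal T$ satisfies $P(\mathcal T)-P_k(\mathcal T)>\zeta\sqrt{P(\mathcal T)}$ is at most $4\Pi e^{-\zeta^2k/4}$.

Put $r=k/n=\delta/\gamma$. Since $\ell\le\gamma$ and $\gamma\ge2$, we can choose $C_0$ so that the hypothesis implies $r\ge1$ and

$$r\ge512\,\gamma^2\ell\,\ln(116r).\tag{12}$$

*Counting test families.* Let $v_{j1},\dots,v_{j\ell}$ be an orthonormal basis of $\mathcal V_j$. Let $w_j$ be the row $W(j,:)$ scaled to unit length, or zero if that row is zero. For a $\gamma$-set $\mathcal H$, let $Y$ have the $\gamma\ell$ columns $\mathrm{vec}(v_{jq}w_j)$, for $j\in\mathcal H$ and $q\in[\ell]$. Put $y=\mathrm{vec}(T)$. Then (6) becomes

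$$\phi(\mathcal H)=\min_a\ \|Ya-y\|^2+\sigma^2\|a\|^2=m-y^TY(Y^TY+\sigma^2I)^{-1}Y^Ty .$$

By the Schur complement formula, $\phi(\mathcal H)>\theta$ if and only if

$$\det\begin{bmatrix}Y^TY+\sigma^2I&Y^Ty\\y^TY&m-\theta\end{bmatrix}>0 .$$

This determinant is a polynomial of degree at most $4(\gamma\ell+1)\le8\gamma\ell$ in $\sigma$, $\theta$ and the entries of the $v_{jq}$ and $w_j$. There are $n(m\ell+m+s)+2\le3\gamma\ell n$ variables. We pad their number to $N=3\gamma\ell n$, which is at most $2k$ by (12). The number of traces of test families on any $2k$ sets is therefore at most

$$\Pi=(128er/3)^N\le(116r)^{3\gamma\ell n}.$$

*Independent sets.* Draw $\mathcal H_1,\dots,\mathcal H_k$ independently and uniformly. If the assignment is not typical, some test family has $P(\mathcal T)\ge1/(4\gamma)$ and $P_k(\mathcal T)<P(\mathcal T)/2$. This is a relative deviation with $\zeta=1/(4\sqrt\gamma)$. Its probability is at most

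$$4(116r)^{3\gamma\ell n}e^{-k/(64\gamma)}.\tag{13}$$

*Conditioning on regularity.* We claim that $(\delta,\dots,\delta)$ is a most likely vector of loads. Fix workers $j\ne j'$ and condition on all the sets $\mathcal H_i\setminus\{j,j'\}$. This determines the other loads, and it determines how many of $j,j'$ lie in each $\mathcal H_i$. The sets that contain exactly one of the two choose between them by independent fair coins.

By unimodality of the binomial coefficients, if the two loads differ by at least two, then moving each one step toward the other does not decrease the probability. Repeating this step leads to the constant vector, which proves the claim.

There are at most $\binom{n\delta+n}n\le(e(\gamma r+1))^n\le(116r)^{\gamma n}$ load vectors. So the assignment is regular with probability at least $(116r)^{-\gamma n}$. Conditioned on this event, it is uniform among regular assignments. By (13) and (12), the fraction of regular assignments that are not typical is at most

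$$4(116r)^{4\gamma\ell n}e^{-k/(64\gamma)}\le4e^{-k/(128\gamma)}.\qquad∎$$
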